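# A range analysis of phylogeny estimation by Neighbor-Joining: The longest trees that can be recovered

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequences of length $L$ measure evolutionary distances only up to order $\log L$, and undefined estimates are customarily replaced by a value of the same order. The Neighbor-Joining (NJ) algorithm is known to succeed when the whole tree lies within this range, and Lacey and Chang found that it breaks down on the much longer caterpillar tree. We ask how long a tree NJ can recover when the shape of the tree is as favorable as possible. Among $n$-taxa trees with bounded internal edges and pendant edges of length $O(\log n)$, the largest recoverable diameter is of order $\log L\cdot\log n$, for $L$ between a fixed power of $n$ and $\exp(n^{1/10})$. The upper bound holds for each individual tree, and shows that NJ is not fast-converging on any such family whose diameter grows faster than $\log^2 n$. The lower bound is attained by trees that NJ recovers exactly although almost all of their distances are saturated. On these trees, longer sequences can turn near-certain success into near-certain failure.

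*Key words:* phylogeny reconstruction, Neighbor-Joining, saturation, tree diameter, sequence lengths

## 1 Introduction

A distance-based method sees a phylogeny through a matrix of pairwise estimates, and these estimates have a limited range. Beyond a distance proportional to the logarithm of the sequence length, two sequences look unrelated. This need not prevent reconstruction, since a long tree can be assembled from short pieces. Erdős *et al.* [1] and Huson *et al.* [2] used this idea to obtain *fast-converging* methods, which recover trees with edge lengths in a fixed interval once the sequence length $L$ exceeds a polynomial in the number of taxa $n$.

The Neighbor-Joining (NJ) algorithm of Saitou and Nei [3] uses every entry of the matrix. Atteson [4] proved that it succeeds when all errors are less than half the shortest edge, a guarantee that reaches trees of diameter $O(\log L)$. Mihaescu *et al.* [5] found a weaker sufficient condition in terms of quartets, and Gascuel and Steel [6] considered independent random errors. Susko *et al.* [7] showed that systematically biased distances can make NJ inconsistent, and Jaffe *et al.* [8] obtained better guarantees for long trees by changing the joining criterion.

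The work closest to ours is that of Lacey and Chang [9]. They replaced undefined estimates by the largest observable value and studied the first join on a "legless" caterpillar. For polynomial $L$, they found that the standard deviation of a decisive comparison overwhelms its mean, and they inferred failure under a regularity assumption. They described the caterpillar as an extreme case, while suggesting that other trees would suffer as well. Their analysis leaves room for long trees of a more helpful shape, and so prompts a question about the best case: what is the longest tree that NJ can recover from sequences of length $L$?

We show that the answer has order $\log L\cdot\log n$. The upper bound is deterministic, and uses nothing about the saturated entries except their size. To our knowledge, no earlier sequence length lower bound for NJ applies to every long tree. The matching construction shows that NJ can also reach far beyond the distances it can measure, with the help of the bias introduced by the correction. Section 2 fixes the model, Section 3 states the results and describes the construction, and Section 4 discusses their scope. The proofs are in the Appendix.

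## 2 Background

We first describe the distance estimates, then put NJ in a convenient form, and finally specify the trees under consideration.

### 2.1 Distance estimates and the Cavender-Farris Model

Let $T$ be an unrooted binary tree with $n\ge4$ leaves, positive edge lengths, path metric $d$ and diameter $\Delta(T)$. Under the Cavender-Farris model [10, 11], $L$ binary sites evolve independently from a uniform initial state. A site changes along an edge of length $x$ with probability $\frac12(1-e^{-2x})$, independently over edges. We take $L$ to be even.

If two leaves differ at a proportion $\hat p$ of the sites, then $\hat\theta=1-2\hat p$ has mean $\theta=e^{-2d}$. With the correction used in [9], the estimated distance is
$$
\hat d=\begin{cases}-\frac12\ln\hat\theta,&\hat\theta>0,\\[2pt] d^\star=\frac12\ln(L/2),&\hat\theta\le0.\end{cases}
$$
Thus $0\le\hat d\le d^\star$. The signal $\theta$ falls to the noise level $L^{-1/2}$ at the distance
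$$
h=\tfrac14\ln L,
$$
which we call the *horizon*. Distances beyond it are *saturated*.

Let $\varphi(x)$ be the mean of $\hat d$ at true distance $x$, and let $\varphi(\infty)$ be its mean for independent sequences. Define
$$
K(x)=\varphi(\infty)-\varphi(x),\qquad D=\varphi(\infty)-h.
$$
A saturated estimate is near $h$ about half of the time and equals $d^\star\approx2h$ otherwise. The mean estimate therefore jumps by $D\approx h/2$ at the horizon, as Lemma 6 makes precise.

### 2.2 The Neighbor-Joining Algorithm

NJ maintains a partition of the leaves into *clusters*, starting from singletons. Each cluster $A$ carries a probability distribution $w_A$ on its leaves, and joining $A$ to $B$ gives $w_{A\cup B}=\frac12(w_A+w_B)$. Any function of leaves is extended to clusters, or to other distributions, by averaging. For example, an input matrix $\delta$ gives
$$
\delta(A,B)=\sum_{a,b}w_A(a)w_B(b)\,\delta(a,b).
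$$
When $m\ge4$ clusters remain, NJ joins a pair minimizing
$$
\delta(A,B)-\bar\delta(A)-\bar\delta(B),\qquad\text{where}\quad \bar\delta(A)=\frac1{m-2}\sum_{C\ne A}\delta(A,C).\tag{1}
$$
The last three clusters are attached to a common vertex. This version returns the same topology as the usual one [5, Corollary 5]. Our results hold however ties are broken.

We use Atteson's theorem [4] in the following form: if every entry of $\delta$ differs from the metric of a binary tree by less than half its shortest edge length, then NJ returns the topology of that tree.

### 2.3 Modelling details

Let $\mathcal T(n,g)$ be the class of $n$-leaf binary trees whose internal edges have length at most $g$ and whose pendant edges have length at most $g\ln n$. It contains all trees with edge lengths in a fixed interval $[f,g]$, which is the usual setting for fast convergence. Let $\Delta^*(n,L)$ be the supremum of the diameters of the trees in $\mathcal T(n,g)$ whose topology NJ recovers from $\hat d$ with probability at least $\frac12$.

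## 3 Results

We bound $\Delta^*(n,L)$ from both sides. To work inward along a path, NJ needs the row averages $\bar\delta$ to decrease along it. At any one step, the total decrease available is limited by the range of the matrix. However, the averages are taken over the current clusters, and can change substantially each time the number of clusters halves. This happens about $\log n$ times.

### 3.1 Derivation of an upper bound for the diameter

At each join along a long path, we compare the correct pair with an adjacent incorrect pair. The resulting inequalities telescope, giving the following bound.

**Theorem 1** *Let $T\in\mathcal T(n,g)$. Let $\delta$ be a symmetric matrix with zero diagonal and entries in $[0,M]$, such that $|\delta(a,b)-d(a,b)|\le1/n$ whenever $d(a,b)\le12g\ln n$. If NJ returns $T$ from $\delta$, then*
$$
\Delta(T)\le(14M+44g+4)\ln n .
$$

The remaining entries may be chosen with full knowledge of $T$. The theorem therefore also applies to other substitution models, to truncated distances, and to corrections by a "fix factor" [12]. For $\hat d$ we obtain the following.

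**Corollary 2** *Let $s_0=\max(4000,50g)$ and $L\ge n^{s_0}$. If $T\in\mathcal T(n,g)$ and $\Delta(T)>8\ln L\,\ln n$, then NJ recovers $T$ with probability at most $1/n$.*

### 3.2 Derivation of a lower bound for the diameter

Fix a sufficiently large integer $z$, independent of $n$ and $L$, and put
$$
q=1-\frac1D,\qquad J=\Big\lfloor\frac{D\ln n}{8z}\Big\rfloor,\qquad R=\lfloor0.53h\rfloor,
$$
$$
W(x)=\tfrac14\ln n+\frac{2zx}{D},\qquad P(x)=x+W(x).
$$
We build a rooted tree by assigning *heights* to its vertices, increasing toward the root. The length of an edge is the difference of the heights of its ends. Leaves of heights $x,x'$ whose last common ancestor has height $H$ are then at distance $2H-x-x'$.

There are two building blocks. A *leg at $x$* is a leaf of integer height $x$, attached to a path at height $P(x)$. A *bush with base $b$* is a rooted binary tree with at most $\ell=\lceil\log_2n\rceil$ levels of internal vertices. Its root has height $b+\frac1{10}$, its internal edges have length $\frac1{10\ell}$, and its leaves have a common height. The *comb* is assembled as follows.

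(i) *Spine.* A path passes through $v_1,\dots,v_{J+R}$ and ends at the root $v_{J+R}$. The height of $v_j$ is $j+\frac12(h-z)$ for $j\le J$, and $j+h-z-W(J)-2$ for $j>J$.

(ii) *Teeth.* For $j\le J$, a bush $\mathcal B_j$ has base $P(j)$ and leaves of height $j$. A path connects its root to $v_j$. This path carries a leg at each integer $x>j$ for which $P(x)$ is at least $\frac12$ below $v_j$. The bush and these legs form *tooth $j$*.

(iii) *Stem.* The spine between $v_J$ and $v_{J+1}$ carries a leg at each integer $x$ for which $P(x)$ lies between these vertices and at least $\frac12$ from both.

(iv) *Reserve.* For $j>J$, the root of a bush $\mathcal B_j$ is adjacent to $v_j$. Its base is $2$ below $v_j$, and its leaves are a further $W(J)$ lower.

(v) *Sizes.* Choose the real number $N$ so that $\sum_{j\ge1}Nq^j$ equals $n$ minus the number of legs. Give $\mathcal B_j$ exactly $\lfloor Nq^j\rfloor$ leaves for $j<J+R$, and put the remaining leaves in $\mathcal B_{J+R}$.

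We suppress the degree-two vertex $v_1$, and also the root when viewing the comb as an unrooted tree.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$ and all even $L$ with $n^{4000}\le L\le\exp(n^{1/10})$, the comb belongs to $\mathcal T(n,3)$, has shortest edge at least $c/\ln n$, and has diameter at least $c\ln L\,\ln n$. NJ recovers it with probability at least $1-2/n$.*

The heights are chosen so that, for a leaf $a$ of height $x$ on tooth $i$,
$$
d(a,\mathcal B_j)=h-z+j-x\qquad(j>i).\tag{2}
$$
The same formula holds for a stem leaf and $j>J$. Each unit of height therefore brings one more bush inside the horizon, and its mean estimated distance drops by about $D$. That bush holds a fraction of about $1/D$ of the current clusters, so the row average drops by about one, as it would for exact distances. Meanwhile NJ collapses the bushes in order, which keeps the fraction near $1/D$ as the joins move upward.

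Two random leaves typically belong to bushes whose indices differ by order $D$. By (2), almost all distances in the comb are therefore saturated.

### 3.3 Relationship between diameter and sequence length

For $g\ge3$, large $n$, and $n^{s_0}\le L\le\exp(n^{1/10})$, the two bounds give
$$
c\,\ln L\,\ln n\ \le\ \Delta^*(n,L)\ \le\ 8\ln L\,\ln n .\tag{3}
$$
For polynomial lengths of sufficiently high degree, the longest recoverable trees thus have diameter of order $\ln^2n$, whereas Atteson's guarantee reaches order $\ln n$.

Success on the comb depends on the position of the horizon, and additional data can destroy it.

**Theorem 4** *Fix $s>4000$, and construct the comb for an even length $L\in[n^{4000},n^s]$. For all sufficiently large $n$, there is an even $L'>L$, with $\ln L'$ of order $\ln^2n$, such that NJ recovers this same tree from sequences of length $L'$ with probability at most $2/n$.*

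By Atteson's theorem, success returns for still longer sequences. As sites are added, the probability of recovery therefore passes from nearly one to nearly zero and back.

## 4 Discussion

By Corollary 2, the failure examined by Lacey and Chang is shared by every family of trees with bounded edges whose diameter grows faster than $\log^2n$. No choice of topology avoids it. Theorem 1 also identifies a cause that is separate from variance. The failure would persist if each saturated estimate were replaced by an ideally chosen, noise-free number of size $O(\log L)$.

On the comb, by contrast, the correction is what makes recovery possible. The accuracy of NJ thus depends on the size of the corrected value and on how the taxa are distributed near the horizon, and it need not improve with the amount of data.

These results are asymptotic, and the constants are far from practical. The comb is tailored to $L$, and it uses pendant edges of order $\log n$ and some internal edges of order $1/\log n$. The upper bound in (3) covers trees with all edge lengths in a fixed interval, but we have not determined whether it is attained within that smaller class.

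## A Proofs for the Diameter Bounds

### A.1 The upper bound

**Proof of Theorem 1** Root $T$ at the vertex $o$ to which NJ attaches the last three clusters. Each cluster then consists of the leaves below a vertex. Let $\rho$ denote distance from $o$. Choose a leaf $v_0$ with $\rho(v_0)\ge\Delta/2$, and let $v_0,\dots,v_p=o$ be its path to the root. If $p\le2$, then $\Delta\le4g\ln n$, so assume $p\ge3$.

For $j\le p-1$, let $A_j$ be the set of leaves below $v_j$, and for $j\geq1$ let $B_j=A_j\setminus A_{j-1}$. Let $m_j$ be the number of clusters just before $A_{j-1}$ is joined to $B_j$. Then $n\ge m_1>m_2>\dots>m_{p-1}\ge4$.

When $m$ clusters remain, put $U_m(\nu)=\frac1m\sum_C\delta(\nu,C)$ for any distribution $\nu$ on the leaves. This quantity lies in $[0,M]$. One join changes the distribution $\frac1m\sum_Cw_C$ by $\frac2m-\frac1{m-1}\le\frac1m$ in total variation, so
$$
|U_{m-1}(\nu)-U_m(\nu)|\le M/m.\tag{A.1}
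$$
For distinct current clusters $A,C$, the difference $\bar\delta(A)-\bar\delta(C)$ is the average of $\delta(A,E)-\delta(C,E)$ over the other $m-2$ clusters $E$. The average over all $m$ clusters is $U_m(A)-U_m(C)$. These averages differ by at most $4M/m$.

Fix $1\le j\le p-2$. When NJ joins $A_{j-1}$ to $B_j$, the distribution $w_{B_{j+1}}$ is a convex combination of the distributions of the current clusters $C\subseteq B_{j+1}$. Compare the chosen pair with $(B_j,C)$ in (1), and average over $C$. This gives
$$
\delta(A_{j-1},B_j)-\delta(B_j,B_{j+1})\le U_{m_j}(A_{j-1})-U_{m_j}(B_{j+1})+\frac{4M}{m_j}.\tag{A.2}
$$
Define $\nu_j=\frac13w_{A_{j-1}}+\frac23w_{A_j}$. Since $2w_{A_{j+1}}=w_{A_j}+w_{B_{j+1}}$,
$$
w_{A_{j-1}}-w_{B_{j+1}}=3(\nu_j-\nu_{j+1}).
$$
Let $\Sigma(\delta)$ be the sum of the left sides of (A.2). Summation by parts and (A.1) yield
$$
\Sigma(\delta)\le3M+(3M+4M)\sum_{m=4}^n\frac1m\le3M+7M\ln(n/3).\tag{A.3}
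$$

For the true metric, the $j$th term of the sum equals
$$
3\big(\rho(\nu_j)-\rho(\nu_{j+1})\big)-2\big(\rho(v_j)-\rho(v_{j+1})\big).
$$
A leaf $t$ edges below the root of a cluster has weight $2^{-t}$. The mean of $t$ is therefore an entropy, and is at most $\log_2n$. It follows that $\rho(\nu_{p-1})\le\rho(v_{p-1})+4g\ln n$. Since also $\rho(\nu_1)\ge\rho(v_1)$,
$$
\Sigma(d)\ge\rho(v_1)-\rho(v_{p-1})-12g\ln n\ge\tfrac12\Delta-14g\ln n.\tag{A.4}
$$

It remains to compare the two sums. In any cluster, the leaves more than $3\log_2n$ edges below its root have total weight at most $n^{-2}$. After these are discarded, each pair of leaves on the left of (A.2) is at distance at most
$$
(6\log_2n+1)g+2g\ln n\le12g\ln n.
$$
Each of the at most $2n$ cluster distances in $\Sigma(\delta)$ is thus within $1/n+2(M+\Delta)/n^2$ of its true value. As $\Delta\le2gn$, we get $|\Sigma(\delta)-\Sigma(d)|\le2+8g+M$. Combining this with (A.3) and (A.4) gives
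$$
\Delta\le14M\ln n+28g\ln n+16g+4,
$$
which implies the theorem. □

The next lemma supplies the accuracy needed in Corollary 2, and is used again for the comb.

**Lemma 5** *If $h\ge1000\ln n$, then with probability at least $1-1/n$, every pair of leaves satisfies $|\hat d-d|\le1/n$ if $d\le0.99h$, and $\hat d\ge0.99h-1/n$ otherwise.*

**Proof of Lemma 5** By Hoeffding's inequality [13], with the stated probability all pairs satisfy $|\hat\theta-\theta|\le\sqrt{6\ln n/L}$. At distance $0.99h$ we have $\theta=e^{0.02h}L^{-1/2}\ge n^{20}L^{-1/2}$. Both assertions follow on taking logarithms. □

**Proof of Corollary 2** The choice of $s_0$ gives $h\ge1000\ln n$, $0.99h\ge12g\ln n$ and $\ln L\ge44g+4$. On the event of Lemma 5, apply Theorem 1 with $M=\frac12\ln L$. □

### A.2 Estimates near the horizon

From now on $n$ is large and $1000\ln n\le h\le n^{1/10}$. Constants implicit in $O(\cdot)$ are absolute. Terms $o(1)$ may depend on $z$, but are uniform in $L$ and over the steps of NJ. We write $\varepsilon$ for an error of size $O(e^{-c'z})+o(1)$, where $c'>0$ is absolute. Only finitely many such bounds are used, so fixing $z$ large makes them all smaller than $1/100$ for large $n$.

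Lemmas 6–8 contain the remaining probabilistic estimates.

**Lemma 6** *The function $K$ is nonnegative and nonincreasing, and $D=h/2+O(1)$. For $y\ge0$, we have $K(h+y)=O(he^{-2y})$. At a distance $d=h+y$ with $-h\le y\le0$,*
$$
E|\hat d-d|=O(he^{2y}),\qquad\text{and hence}\qquad K(h+y)=D-y+O(he^{2y}).
$$

**Proof of Lemma 6** The number of differing sites increases stochastically with distance, and $\hat d$ is a nondecreasing function of this number. This gives the sign and monotonicity of $K$.

For independent sequences, $\sqrt L\,\hat\theta$ is symmetric and has variance one. Its atoms have size $O(L^{-1/2})$ and lie at multiples of $2/\sqrt L$. Consequently $\Pr(\hat\theta\le0)=\frac12+O(L^{-1/2})$ and $E[\,|\ln(\sqrt L\hat\theta)|;\hat\theta>0]=O(1)$. Therefore $\varphi(\infty)=\frac12d^\star+\frac12h+O(1)=\frac32h+O(1)$.

At distance $h+y$ we have $\theta\sqrt L=e^{-2y}$. The relative entropy of the disagreement indicators with respect to fair coins is at most $L\theta^2$. Pinsker's inequality then gives $K(h+y)\le d^\star e^{-2y}$.

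For $y\le0$, the variable $X=|\hat\theta/\theta-1|$ has mean at most $e^{2y}$. We have $|\hat d-d|\le X$ when $X\le\frac12$, and $|\hat d-d|\le2h$ always. Markov's inequality gives $E|\hat d-d|\le(1+4h)e^{2y}$. □

The geometric bush sizes were chosen for the following identity. For integers $u\le h$, put
$$
G(u)=\frac1D\sum_{t\ge1}q^tK(h+t-u).
$$

**Lemma 7** *There is a number $c_0=O(1)$, depending only on $L$, such that*
$$
G(u)=qu+c_0q^u+O(e^{-2u})\qquad(0\le u\le h).
$$
*For $u\le0$, we have $G(u)=O(1)$.*

**Proof of Lemma 7** By Lemma 6, $K(h+y)=(D-y)\mathbf 1_{\{y\le0\}}+e(y)$, where $e(y)=O(he^{-2|y|})$. The first term contributes
$$
G_0(u)=\frac1D\sum_{t=1}^uq^t(D+u-t).
$$
We have $G_0(0)=0$ and
$$
G_0(u+1)-G_0(u)=q^{u+1}+\frac1D\sum_{t=1}^uq^t=q.
$$
The second term contributes $q^uD^{-1}\sum_{y>-u}q^ye(y)$. Take $c_0=D^{-1}\sum_{y\ge-h}q^ye(y)$, summing over integers. The added terms contribute $O(e^{-2u})$. The last assertion holds because $G$ is nonnegative and nondecreasing. □

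For large $n$, the comb has at most $n^{1/4}$ legs, and every bush has at least $n^{1/2}$ leaves. Its pendant edges have lengths in $[\frac14\ln n,\ln n]$, and its internal edges outside the bushes have lengths in $[\frac12,3]$. Its diameter is at least $J$. These facts follow directly from the definitions and $D=h/2+O(1)$, and they establish the geometric assertions of Theorem 3.

**Lemma 8** *Generate sequences on the comb, of any even length with $1000\ln n\le h\le n^{1/10}$. With probability at least $1-1/n$, the following holds for every bush $\mathcal B$ and leaf $a\notin\mathcal B$. The unweighted average of $\hat d(a,b)$ over $b\in\mathcal B$ is within $n^{-1/10}$ of its expectation. If $d(a,\mathcal B)\le h$, the same is true of the average of $|\hat d(a,b)-d(a,b)|$.*

**Proof of Lemma 8** Each summand is a function $f$, with values in $[0,2h]$, of the number of sites at which $a$ and $b$ differ. Condition on the sequences at $a$ and at all internal vertices. The summands are then independent. By Hoeffding's inequality, their average is within $O(hn^{-1/4}\sqrt{\ln n})$ of its conditional mean, except with probability $n^{-4}$.

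The conditional mean of one summand depends only on the number $Y$ of sites at which $a$ differs from the parent of $b$. Increasing $Y$ by one changes the disagreement probability at one site by at most $n^{-1/2}$, because the pendant edge has length at least $\frac14\ln n$. The disagreement count $X$ at the other sites is a sum of independent Bernoulli variables with parameters in $[\frac14,\frac34]$. It is therefore unimodal with atoms $O(L^{-1/2})$, and so $|Ef(X+1)-Ef(X)|=O(hL^{-1/2})$.

The conditional mean is thus $O(h/\sqrt{nL})$-Lipschitz in $Y$. The binomial variable $Y$ has variance at most $L$, and is within $O(\sqrt{L\ln n})$ of its mean except with probability $n^{-4}$. Outside that event, the conditional and unconditional means differ by $O(h\sqrt{\ln n/n})$. A union bound completes the proof. □

### A.3 The course of NJ on the comb

Assume the events of Lemmas 5 and 8. The rest of the proof of Theorem 3 is deterministic.

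Suppose that all joins so far have united siblings of the rooted comb, and that none has involved the reserve. Call an internal vertex *open* if its join has not yet been made. Each cluster has an open parent, and there is a pair of sibling clusters at or below every open vertex.

Write $x(a)$ for the height of a leaf and $w(b)$ for the weight of $b$ in its current cluster. Define
$$
k(a)=\frac1{m-2}\sum_bw(b)\big(h+D-\hat d(a,b)\big).
$$
Up to a constant common to all pairs and an error $O(h/m)$, the criterion (1) is
$$
\hat d(A,B)+k(A)+k(B).\tag{A.5}
$$
We omit that constant from now on, and define the *score*
$$
S(A,H)=H-x(A)+k(A).
$$
Two clusters are *near* if their parents are at distance at most $0.97h$, and *far* otherwise. Lemmas 9 and 10 reduce the comparison of pairs to a comparison of heights.

**Lemma 9** *For a near pair whose last common ancestor has height $H$, we have $|\hat d(A,B)-d(A,B)|\le2/n$, and the criterion is $S(A,H)+S(B,H)+O(n^{-1/10})$. For a far pair with parents at heights $H_A,H_B$, the criterion is at least $S(A,H_A)+S(B,H_B)+0.9h$.*

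**Proof of Lemma 9** A leaf $a$ with distribution $w_A$ is obtained by descending from the root of $A$ using fair coin tosses. At each spine vertex, the descent leaves the spine with probability at least $\frac12$. At each vertex on the path of a tooth, it ends at a leg with probability $\frac12$. Once it enters a bush, $x(a)$ is determined. The number of steps before it reaches a leg or a bush is thus dominated by a sum of two geometric variables. Internal edges have length at most $3$, so for clusters outside the reserve,
$$
w_A\{a:H_A-P(x(a))>t\}=O\big((1+t)2^{-t/3}\big)\qquad(t\ge0).\tag{A.6}
$$
Reserve clusters are singletons. Hence every cluster has $H_A-x(A)\le\ln n+O(1)$, and its leaves farther than $0.01h$ from its parent have weight $O(h2^{-0.003h})$.

All true and estimated distances are $O(h\ln n)$, so these exceptional leaves contribute less than $1/n$ to the error in $\hat d(A,B)$. For a near pair, Lemma 5 applies to all the other leaves. For a far pair, it gives $\hat d(A,B)\ge0.96h$. Substitute in (A.5), using $m\ge n^{1/2}$. □

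Let $Z$ be a union of clusters outside the reserve. We say that $k$ is a *ramp on $Z$ with centre $x_0$ and value $\kappa$* if, for all $a\in Z$ and with $y=x(a)-x_0$,
$$
\begin{aligned}
k(a)&=\kappa+y\pm\varepsilon&&\text{if }|y|\le z/2,\\
k(a)&=\kappa+y+O(|y|)&&\text{if }y<-z/2,\\
k(a)&\ge\kappa+z/4&&\text{if }y>z/2.
\end{aligned}
$$

**Lemma 10** *Suppose that $k$ is such a ramp, and that every open vertex has height at least $P(x_0)-2$. Let $A\subseteq Z$ be a cluster, and let $H=P(x_0)+t$ be at least the height of its parent. Then*
$$
S(A,H)\ge W(x_0)+\kappa+\min(t,z/4)-\varepsilon.
$$
*If $t\le z/4$, then $S(A,H)=W(x_0)+\kappa+t\pm\varepsilon$.*

**Proof of Lemma 10** For each leaf $a\in A$,
$$
H-x(a)+k(a)=W(x_0)+\kappa+t+\big(k(a)-\kappa-y\big).
$$
The last term has size at most $\varepsilon$ if $|y|\le z/2$. If $y<-z/2$, then $H_A-P(x(a))\ge|y|-2$. By (A.6), the weighted sum of the last terms over these leaves also has size at most $\varepsilon$.

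If $y>z/2$, then $H-x(a)\ge W(x(a))\ge W(x_0)$, so the left side is at least $W(x_0)+\kappa+z/4$. No such leaf exists when $t\le z/4$, since $P(x(a))\le H$. Averaging over $A$ proves both statements. □

**Proof of Theorem 3** We follow NJ through three phases, proving inductively that each join is correct.

*Phase 1: the bushes on the teeth.* For $1\le i\le J$, say that NJ is in *stage $i$* if:

- all joins so far have united siblings whose leaves lie in teeth $1,\dots,i$;
- $\mathcal B_1,\dots,\mathcal B_{i-1}$ have no open vertex, while $\mathcal B_i$ has one;
- every open vertex has height at least $P(i)-2$.

NJ starts in stage 1. In stage $i$, let $\mathcal B_i$ consist of $r|\mathcal B_i|$ clusters, where $0<r\le1$. Then
$$
m-2=Nq^i(D-1+r)\big(1+O(n^{-1/4})\big).
$$
We record the contributions of the different parts of the tree to $k(a)$.

(a) The legs and the completed bushes have total weight $O(n^{1/4})$. They contribute $O(n^{-1/10})$.

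(b) By Lemma 8, an untouched bush $\mathcal B$ not containing $a$ contributes $|\mathcal B|K(d(a,\mathcal B))/(m-2)\ge0$, with total error $O(n^{-1/10})$ over all such bushes. In particular, let $i\le j\le J$, and let $a$ lie on one of the first $j$ teeth, or on the stem if $j=J$. By (2), the bushes with index greater than $j$ contribute, up to that error, a nondecreasing function of $x(a)$. For $u=x(a)+z-j\le0.52h$, this function equals
$$
q^{j-i}\frac{D}{D-1+r}\,G(u)+o(1).\tag{A.7}
$$
Here collecting the geometric tail in the last bush costs only $O(K(h+R-u))=o(1)$.

(c) The bush $\mathcal B_i$ always contributes between $-r-o(1)$ and $O(1)$, since $d^\star=h+2D+O(1)$. If $a\notin\mathcal B_i$ is at distance $d\le h$ from it, Lemmas 6 and 8 give the contribution
$$
r\,\frac{h+D-d}{D}+O(e^{-2(h-d)})+o(1).
$$
This holds whatever the current weights, since they are at most one and Lemma 8 controls absolute errors. The contribution of a bush containing $a$ is computed directly from Lemma 5.

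Put
$$
\beta=\frac{h+D-2W(i)}{D}\in[2.9,3.1],\qquad\Theta=W(i)+z+c_0.
$$
Let $Z_1$ consist of teeth $1,\dots,i-1$, let $Z_2$ be tooth $i$, and let $Z_3$ contain all other leaves.

Take $a\in Z_1\cup Z_2$ and $y=x(a)-i$. If $|y|\le z/2$, the later bushes contribute $z+y+c_0\pm\varepsilon$, by (A.7) and Lemma 7. For $a\in Z_1$, the bush $\mathcal B_i$ is at distance $h-z-y$ and contributes $r\pm\varepsilon$. For $a\in Z_2$, it is at distance $2W(i)+O(z)$ and contributes $\beta r\pm\varepsilon$. If $y<-z/2$, then $k(a)=\max(z+y,0)+O(1)$. If $y>z/2$, monotonicity gives $k(a)\ge3z/2-O(1)$.

Thus $k$ is a ramp with centre $i$ on each of $Z_1$ and $Z_2$. For $H=P(i)+t$, Lemma 10 gives
$$
S(A,H)-\Theta\ \ge\ \min(t,z/4)-\varepsilon+\begin{cases}r,&A\subseteq Z_1,\\ \beta r,&A\subseteq Z_2,\end{cases}\tag{A.8}
$$
with equality up to $\varepsilon$ when $t\le z/4$.

The clusters in $Z_3$ are singletons. We claim that, for $a\in Z_3$ and $H$ at least the height of its parent,
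$$
S(a,H)-\Theta\ \ge\ \beta+r-\varepsilon\ \ge\ \beta r+1-\varepsilon.\tag{A.9}
$$
Suppose that $a$ lies on tooth $j>i$, and put $p=(j-i)/D$. Then $q^{j-i}\ge1-p$ and
$$
S(a,H)\ge W(i)+2zp+k(a).\tag{A.10}
$$
First let $x(a)\le j+z/2$. The bushes after $j$ contribute at least $(1-p)(z+c_0)-\varepsilon$. The bush $\mathcal B_j$ is within distance $2W(j)+z$, and contributes at least $(1-p)\beta-p-\varepsilon$. For $l<j$,
$$
d(a,\mathcal B_l)=h-z+(j-l)-(x(a)-j).\tag{A.11}
$$
If $j\le i+2$, then $\mathcal B_i$ contributes at least $r-\varepsilon$ by (c). If $j\geq i+3$, then $\mathcal B_{j-1}$ and $\mathcal B_{j-2}$ are untouched. Together with $\mathcal B_i$, they contribute at least $2(1-p)-r-\varepsilon\ge r-2p-\varepsilon$. In both cases,
$$
k(a)\ge z+c_0+\beta+r-p(z+c_0+\beta+3)-\varepsilon.
$$
For large $z$, the term $2zp$ in (A.10) absorbs the negative multiple of $p$, proving (A.9).

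If instead $x(a)>j+z/2$, the later bushes contribute at least $q^{j-i}(3z/2-O(1))-o(1)$, and everything else contributes at least $-2$. Then (A.10) gives $S(a,H)-\Theta\ge z/2-O(1)$. The same calculation, with $j=J$, covers stem leaves. It also covers reserve leaves, whose pendant edges have length at least $W(J)$ and which are within $0.54h$ of the whole reserve. This proves (A.9).

Now consider the pair chosen by NJ. A sibling pair in $\mathcal B_i$ has mean score at most $\Theta+\beta r+\frac1{10}+\varepsilon$. By Lemma 9, (A.8) and (A.9), it beats:

- every far pair, since all scores are at least $\Theta-3$;
- every pair in $Z_3$;
- every pair meeting two of $Z_1,Z_2,Z_3$, since then $t\ge z/4$;
- every pair in $Z_2$ not contained in $\mathcal B_i$, since then $t\ge1$.

The chosen pair therefore lies in $Z_1$ or in $\mathcal B_i$. In the first case, (A.8) gives $t\le3$. If the pair were not siblings, there would be a sibling pair in $Z_1$ at least $\frac12$ lower. By the equality case of (A.8), that pair would have a smaller criterion.

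In the second case we need a finer comparison. The leaves of $\mathcal B_i$ are equidistant from each other bush, and their mutual distances vary by at most $\frac15$. Hence $k$ varies over $\mathcal B_i$ by at most $0.3/D+O(n^{-1/10})$. If the chosen pair were not siblings, some sibling pair would have true distance smaller by at least $0.2/\ell$. Since $D\ge400\ln n$, this exceeds $0.6/D+O(n^{-1/10})$, again a contradiction.

Every join in stage $i$ is thus correct. When the last join in $\mathcal B_i$ is made, no open vertex lies below height $P(i)-\frac12$. Otherwise a sibling pair in $Z_1$ would have mean score at most $\Theta+r-\frac12+\varepsilon$, whereas the chosen pair has mean score at least $\Theta+\beta r-\varepsilon$. Since $P(i)-\frac12\ge P(i+1)-2$, NJ passes to stage $i+1$, or to the next phase if $i=J$.

*Phase 2: the remainder of the teeth.* As long as the reserve is untouched, (a) and (b) hold with $i=J$ and $r=0$. For leaves outside the reserve, $k(a)=\bar k(x(a))+o(1)$, where
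$$
\bar k(x)=\sum_{t\ge1}\frac{q^{t-1}}{D}\,K\big(h-z+J+\min(t,R)-x\big).
$$
This function is nondecreasing, and its weights sum to one.

At $x=J+0.57h$, the distances in this sum lie between $0.43h-z$ and $0.96h$. The last bush has weight $q^{R-1}=e^{-1.06}+o(1)>\frac13$, so the mean distance exceeds $0.605h$. On the other hand, reserve leaves are within $0.54h$ of one another. Lemmas 5 and 6 give
$$
\begin{aligned}
\bar k(x)&\le h+D-0.6h&&\text{for }x\le J+0.57h,\\
k(b)&\ge h+D-0.54h-o(1)&&\text{for $b$ in the reserve.}
\end{aligned}\tag{A.12}
$$

Write the height of the lowest open vertex as $P(x_0)$, so that $x_0\ge J-\frac12$. Phase 2 lasts while $x_0\le J+0.51h$. By (A.7) and Lemma 7, for integers $u=x+z-J\in[0,0.52h]$,
$$
\bar k(x)=u+c_0q^{u-1}+O(e^{-2u})+o(1).
$$
For $u<0$ we have $\bar k(x)=O(1)$. The term $c_0q^{u-1}$ varies by $o(1)$ over an interval of length $z$. Hence $k$ is a ramp with centre $x_0$ on all leaves outside the reserve, with a value $\kappa\le h+D-0.6h+O(1)$.

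By Lemma 10, the siblings at the lowest open vertex have mean score $W(x_0)+\kappa\pm\varepsilon$. Lemma 9 excludes far pairs, and (A.12) excludes pairs containing a reserve leaf. Any other nonsibling pair has its last common ancestor at least $\frac12$ above $P(x_0)$, and is excluded by Lemma 10. All joins in this phase are therefore correct, and the reserve stays untouched.

*Phase 3: the stem.* Suppose that $J+0.51h<x_0<J+0.57h$. All teeth now belong to a single cluster $A$, whose sibling is the leg $b$ at the integer $x_0$. The other clusters are higher legs and reserve leaves. We show that NJ joins $A$ to $b$.

For $J+0.5h\le x\le J+0.57h$, the terms of $\bar k(x)$ with $t\le0.49h$ have distance at most $0.99h$. Their total weight is $1-e^{-0.98}+o(1)>0.62$. Lemma 6 and the monotonicity of the other terms give
$$
\bar k(x+1)-\bar k(x)\ge0.6.
$$
The cluster $A$ gives weight $2^{-t}$ to the leg at $x_0-t$ for $1\le t\le0.01h$, and its remaining leaves contribute $o(1)$ to (A.5). Since $\sum_{t\ge1}t2^{-t}=2$, the criterion of $(A,b)$ is at most
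$$
2W(x_0)+2\bar k(x_0)+0.8+o(1).
$$
A near pair of legs has criterion at least $2W(x_0)+2\bar k(x_0)+1-o(1)$. A near pair consisting of $A$ and a higher leg exceeds the criterion of $(A,b)$ by at least $1-o(1)$.

Finally, every cluster $C\ne A$ has $k(C)\ge k(b)-o(1)$, and $k(b)\ge k(A)-o(1)$. Also $\hat d(A,b)\le2\ln n+O(1)$. A far pair therefore loses through its distance, and a pair containing a reserve leaf loses by (A.12). Thus NJ joins $A$ to $b$.

*Conclusion.* Once $x_0\ge J+0.57h$, all remaining pairs are near, because the top of the spine has height at most $J+1.53h$. The true distances $d(A,B)$ form a tree metric on the current clusters. Its topology is that of the pruned comb, and its shortest edge has length at least $1/(10\ell)$. By Lemma 9, the estimated distances are within $2/n$ of this metric. Atteson's theorem shows that NJ completes the tree correctly.

The events of Lemmas 5 and 8 hold together with probability at least $1-2/n$. □

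**Proof of Theorem 4** Here $h$ has order $\ln n$ and $J$ has order $\ln^2n$. Let $L'$ be an even integer nearest to $e^{4J/3}$, so that its horizon is $h'=J/3+o(1)$. Assume the events of Lemmas 5 and 8 for this length, and define $k$ using $L'$.

Call a leaf *heavy* if it lies in a bush $\mathcal B_l$ with $l\le J/6$. The other leaves make up a fraction $O(n^{-1/(48z)})$ of the total. While no heavy leaf has been joined, they therefore contribute $o(1)$ to every $k(a)$. During this time, Lemmas 5, 6 and 8 give the following bounds.

- Every leaf has $k\ge-o(1)$.
- Heavy leaves are within $h+J/6\le0.6h'$ of one another, and so have $k\ge0.8h'$.
- Leaves of height at most $J+3$ on tooth $J$ are farther than $2h'$ from all heavy leaves, by (A.11), and so have $k=o(1)$.

Let $b,b'$ be the legs at $J+2$ and $J+3$ on tooth $J$. Suppose that NJ returns the comb, and consider the first join involving $b$, $b'$ or a heavy leaf. By (A.5), the pair $(b,b')$ then has criterion $2W(J)+1+o(1)$. A pair containing a heavy leaf has criterion at least $0.7h'$, and is not chosen.

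The only correct join that can involve $b$ or $b'$ at this time unites $b$ with the cluster consisting of $\mathcal B_J$ and the leg at $J+1$. That cluster has mean height $J+\frac12$, so this join has criterion $2W(J)+\frac32+o(1)$. It loses to $(b,b')$, a contradiction. □
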